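# Subexponential Lexicographic Inference from Linear-Size Designs with Small Consideration Sets or Few Violated Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedoid-based dynamic program of Yee, Dahan, Hauser and Orlin finds the order of $N$ aspects that violates the fewest of a respondent's stated preferences. Its time and memory grow as $2^N$. This paper reduces the same exact problem to sparse Boolean constraint satisfaction. Together with the constraint solver from the 2026 preprints refuting the Exponential Time Hypothesis, which is cited and not reproved, the reduction gives deterministic polynomial-space algorithms.

For any partial order on $p$ profiles whose best description violates $k$ pairs, the time is $2^{o(N+p+k)}$. For consideration-then-rank or full-rank data with $p=O(N)$, the time is $2^{o(N)}$ whenever $k\le N2^{(\log N)^{1/5}}$. For such data it is also $2^{o(N)}$, whatever the fit, if at most $2^{(\log N)^{1/5}}$ profiles are considered. For unrestricted data, a randomized version comes within any fixed additive error of the best Kendall's tau in time $2^{o(N)}\mathrm{poly}(p)$. The gains are asymptotic, and the exact $2^N$ bound is not improved for unrestricted data.

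**Keywords:** Lexicography, Non-compensatory decision rules, Consideration sets, Exact algorithms, Subexponential time

## 1. Screening Rules and the Cost of Inferring Them

A shopper facing a wall of phones may look first for a low price, then for a small size, and then for a keyboard. An analyst sees only the phones that she considers and the order in which she would buy them. Yee, Dahan, Hauser and Orlin (2005) collected data of this kind for 32 SmartPhones described by 16 aspects. A typical respondent considered six or seven phones. For each respondent, they computed the aspect order that contradicts the fewest stated preferences.

Their central result replaces a search through $N!$ orders by a dynamic program over $2^N$ subsets. Each added aspect still doubles the work. Yet their questionnaire was small: it had two profiles per aspect, and the consideration sets were short. This suggests asking whether the doubling is necessary when designs grow in proportion to the number of aspects.

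In this paper I show that, for such designs, it is not necessary if the consideration set is small or the violated pairs are few. The exponent falls from $N$ to $o(N)$, the memory becomes polynomial, and the answer remains exactly optimal.

The proof uses a recent subexponential constraint solver. Two obstacles prevent its direct use. Firstly, a single comparison can involve all $N$ aspects. Secondly, writing down an aspect order takes about $N\log N$ bits, while the solver saves only a factor of $\sqrt{\log N}$ in the exponent. The contribution here is a reduction that removes both obstacles.

Section 2 reviews earlier work, and Section 3 describes the data. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendix.

## 2. Brief Review of Lexicographic Inference and Exact Algorithms

### Existing Methods to Infer Aspect Orders

Martignon and Hoffrage (2002) enumerate aspect orders. Yee et al. (2005) show that the orders consistent with the data form a greedoid language, so a perfect fit can be found greedily. For imperfect fits they give the $2^N$ algorithm, which resembles that of Held and Karp (1962). Divide and conquer evaluates the same recursion in polynomial space and time $4^N$, up to polynomial factors (Bodlaender et al. 2012).

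Schmitt and Martignon (2006) prove that the problem is NP-hard, even to approximate within a constant factor. Kohli and Jedidi (2007) and Kohli, Boughanmi and Kohli (2019) develop greedy and randomized methods that need not return an optimum. To my knowledge, $2^N$ has remained the best exact worst-case bound, including for the classes of data treated here.

### Subexponential Algorithms

Preprints by OpenAI (2026) and Anthropic (2026) give subexponential algorithms for 3-SAT. Koana, Kumabe and Nederlof (2026) state a version for more general constraints and apply it to Hamiltonicity and bounded-width set cover. Jabal Ameli et al. (2026) extend this line of work to the traveling salesperson problem.

Lexicographic inference contains the feedback arc set problem, for which Bentert et al. (2025) give an approximation scheme faster than $2^N$. A concurrent preprint (arXiv:2612.48266) announces subexponential algorithms for vertex-ordering problems. I have not seen its full text, and I claim no priority for special cases that are graph problems.

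Several ingredients below are borrowed. The greedy scan follows the fingerprint idea of Kleitman and Winston (1982) and plays the role of Schuler's (2005) width reduction. Sampled landmarks are a standard device for reachability (Ullman and Yannakakis 1991), and I choose them by the usual dominating-set argument (Alon and Spencer 2016). I also use the classical fact that an acyclic orientation is determined by its out-degrees, and the bound on displacements by inversions (Diaconis and Graham 1977).

## 3. The Respondent's Data

Let $E$ be a set of $N$ aspects. There are $p$ distinct profiles, each a subset of $E$. The data are a partial order $X$ on the profiles, given by its $m$ pairs $(P,P')$, in which $P$ is preferred to $P'$.

For a linear order $L$ on $E$, write $P\succ_L P'$ if the first aspect on which the profiles differ belongs to $P$. In that case $L$ *satisfies* the comparison $(P,P')$; otherwise it *violates* it. A *best* order violates the fewest pairs of $X$. This minimum is denoted by $k$, and it is not known in advance.

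In *consideration-then-rank* data, the respondent ranks $K$ considered profiles and prefers each of them to all unconsidered profiles. After renumbering,

$$X=\{(i,j):1\le i<j\le p,\ i\le K\}.$$

Full-rank data are the case $K=p$.

These definitions describe acceptance by aspects. Negating every aspect gives elimination by aspects. To let the algorithm choose each orientation, include every aspect together with its negation. The later of the two never decides a comparison, so this represents the lexicographic-by-aspects model exactly, with $2N$ aspects. All results below therefore hold for all three models.

## 4. Inferring Aspect Orders with Short Certificates

Logarithms are base two, and $\delta\in(0,1/8)$ is an arbitrary constant. Implied constants may depend on $\delta$. Factors polynomial in the input length are omitted from running times. The size parameter $n$ is assumed large, since bounded cases can be solved by enumeration.

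An *advice string* is a string of bits that the algorithm finds by trying all possibilities. Its decoder runs in polynomial time and may reject it. An arc $(u,v)$ is *forward* for an order if $u<v$. Every vertex is reachable from itself.

### The Constraint Solver

The only recent result used in the proofs is the following.

> **Theorem A** (Koana, Kumabe and Nederlof 2026, Theorem 2.2, building on OpenAI 2026 and Anthropic 2026). *Consider constraints on $\nu\ge2$ Boolean variables. Suppose that each constraint reads at most $\nu^{9/10}$ variables and can be evaluated in time $\nu^{O(1)}$, and that the numbers of variables read sum to $O(\nu)$. Then satisfiability can be decided deterministically in time $2^{O(\nu/\sqrt{\log\nu})}$ and space $\nu^{O(1)}$.*

It is convenient to use this theorem through *record systems*. A record system has $g=\lceil n^{1/5}\rceil$ *stations* and a bounded number of record types. Type $i$ has an explicit list of $U_i$ records and a quota $c_i$, both at most $n^{O(1)}$. Each record is attached to between one and four stations. Each station has a polynomial-time test, which sees only which of its attached records are chosen.

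A *solution* chooses at most $c_i$ records of each type $i$, with at most $n^{0.85}$ of each type at any station, and passes every test. The *size* of the system is

$$B=n+\sum_i c_i\log(2+U_i/c_i).$$

Lemma 1 in the appendix finds a solution, if there is one, in time $2^{O(B/\sqrt{\log n})}$.

### Shortening Comparisons

A comparison is decided by the first member of the set of aspects on which its profiles differ. The first proposition replaces many such sets by short ones, using a common collection of precedence arcs.

> **Proposition 1.** *Let $|V|\le n$, let $1\le r\le n$ be an integer, and let a list of at most $n\Delta$ nonempty subsets of $V$ be given, each of size at most $w$, where $\Delta\ge1$. There is a decoder that takes $O((n/r)\log(2rw\Delta))$ bits of advice and produces a loopless set $F$ of $O(n)$ arcs on $V$, together with a set $D'\subseteq V$ for each listed set $D$, such that:*
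>
> *(i) For all accepted advice, $|D'|\le r+1$ and every member of $D$ is reachable in $F$ from $D'$.*
>
> *(ii) For every linear order on $V$, some accepted advice makes all arcs of $F$ forward and gives $\min D'=\min D$ for every $D$.*

### Certifying That an Order Exists

A set of precedence arcs extends to an aspect order exactly when it is acyclic. The second proposition certifies acyclicity without recording the position of every aspect.

> **Proposition 2.** *Let $r=\lceil(\log n)^{1/4}\rceil$ and $\log\log n\le\lambda=O(\sqrt{\log n})$. Let $G$ be a graph with $O(n)$ vertices and maximum degree at most $2^\lambda$. Give each vertex a home station, with $O(n^{4/5})$ vertices per station.*
>
> *From $G$ and $O(n\lambda/(\log n)^{1/4-\delta})$ bits of advice, a decoder builds a record system of size $O(n\lambda(\log n)^{1/4+\delta})$. One record type consists of the ordered pairs of adjacent vertices, attached to the homes of both ends. Moreover:*
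>
> *(i) In every solution, the chosen arcs of this type form an acyclic digraph.*
>
> *(ii) Every acyclic set of $O(rn)$ such arcs is the chosen set in some solution, for some advice.*

### Finding the Best Lexicographic Description

The two propositions solve the following *selection problem*. There are at most $n$ aspects. Each station owns at most $n^{4/5}2^\lambda$ *items* and has a polynomial-time test on subsets of its own items. Each item belongs to one station and carries at most one comparison between distinct profiles. The task is to choose at most $n$ items that pass all tests, together with an aspect order that satisfies all their comparisons.

> **Proposition 3.** *If $\log\log n\le\lambda\le\sqrt{\log n}$, then Algorithm 1, using Theorem A, solves the selection problem in time $2^{O(n\lambda/(\log n)^{1/4-\delta})}$ and polynomial space.*

**Algorithm 1** (for selecting comparisons that one aspect order satisfies).

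```
begin
    for all advice for two successive uses of Proposition 1 do
        shorten the comparisons
        form the graph of possible precedence arcs and split its vertices
        for all advice for Proposition 2 do
            build the record system; add the items, links and tests
            if the system has a solution then
                return its items and a topological order of the aspects
    report that no selection exists
end
```

Three choices of items give the main result.

> **Theorem 1.** *Using Theorem A, a best aspect order can be found deterministically, in polynomial space and time $2^{O(T)}$, for each of the following values of $T$.*
>
> *(a) For any partial order, and indeed any multiset of $m$ comparisons,*
> $$T=\frac{N+m}{(\log(N+m))^{1/4-\delta}}.$$
>
> *(b) For any partial order,*
> $$T=\frac{N+p+k}{(\log(N+p+k))^{1/8-\delta}}.$$
>
> *(c) For consideration-then-rank or full-rank data, with $n=N+p$,*
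> $$T=\frac{n\log(2+k/n)}{(\log n)^{1/4-\delta}}.$$

Parts (b) and (c) allow a quadratic number of observed pairs. In part (c), the exponent depends only logarithmically on the number of violations.

> **Corollary 1.** *Suppose $p=O(N)$. Using Theorem A, a best order can be found in time $2^{o(N)}$ and polynomial space in each of these cases:*
>
> *(i) any partial order with $k=O(N)$;*
>
> *(ii) consideration-then-rank or full-rank data with $k\le N2^{(\log N)^{1/5}}$;*
>
> *(iii) consideration-then-rank data with $K\le2^{(\log N)^{1/5}}$ and any $k$.*

> **Corollary 2.** *For any $X$ and $\varepsilon\in(0,1)$, a randomized algorithm using Theorem A finds, with probability at least $2/3$, an order that violates at most $k+\varepsilon m$ pairs. Its running time is $2^{O(N/(\varepsilon^2(\log N)^{1/4-\delta}))}$.*

Kendall's tau is one minus twice the fraction of violated pairs, so Corollary 2 comes within $2\varepsilon$ of its maximum.

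## 5. Summary, Limitations, and Future Research

With Theorem A as a subroutine:

- exact inference is subexponential in the combined number of aspects, profiles and violated pairs;
- for linear-size designs with small, ranked consideration sets, it is subexponential in the number of aspects, however noisy the respondent;
- polynomial memory suffices in both cases.

These statements concern growth rates. I do not suggest that the method is faster than the dynamic program on 16 aspects.

### Future Directions

Removing $p$ from Theorem 1(b) would require progress on Hitting Set, by a reduction of the kind used by Schmitt and Martignon (2006). Given nonempty subsets $S$ of a $\nu$-element universe, use the elements and two new symbols $y,z$ as aspects. Include the comparisons $(S,\{z\})$ for all given sets and $(\{y,z\},\{y,e\})$ for all elements. An order pays one for each element placed before $z$ and one for each set that these elements miss. Thus $k\le\nu$ is the size of a smallest hitting set, and $N=\nu+2$. I know of no $2^{o(\nu)}$ algorithm for that problem with polynomially many sets of unrestricted size.

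A more accessible question is whether $k$ can be removed from Theorem 1(c). That would cover full rankings with arbitrarily poor fit. Lexicography by features, in which related aspects must be consecutive, is also not treated here.

## Appendix: Proofs of the Formal Results

Two elementary devices are used repeatedly.

**Coding.** A subset of size at most $c$ of a $U$-element list can be named in $O(c\log(2+U/c))$ bits. So can a sequence of at most $c$ nonnegative integers with sum at most $U$. This bound increases with $c$, and the object can be recovered from its index in polynomial time.

**Splitting.** To *$d$-split* a digraph, replace each vertex $v$ by a directed path through $v$. New vertices before $v$ receive its incoming arcs, at most $d$ each. New vertices after $v$ emit its outgoing arcs, at most $d$ each. A digraph with $z$ vertices and $e$ arcs, counted with multiplicity, becomes one with at most $3z+2e/d$ vertices and degree at most $d+2$.

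A set of original arcs is acyclic exactly when its image, together with all the path arcs, is acyclic. Reachability between original vertices is preserved. A linear order extends to the split digraph by listing each path consecutively.

### Solving Record Systems

**Lemma 1.** *A record system of size $B$ can be solved in time $2^{O(B/\sqrt{\log n})}$ and polynomial space.*

**Proof.** Classify records by their type and their set of stations. There are $O(g^4)$ classes. Enumerate the number chosen from each class, subject to the quotas and the station limits. There are $2^{O(n^{4/5}\log n)}$ possibilities.

If $c$ records are to be chosen from a class of size $U$, represent the choice by $\lceil\log\binom Uc\rceil$ Boolean variables. Within a type, the product of these binomial coefficients is at most the number of subsets that obey its quota. Hence there are $O(B)$ variables. Pad their number to at least $n$.

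Each station gives one constraint. It decodes the classes attached to the station, rejects invalid indices, and runs the test. It reads $O(n^{0.85}\log n)\le n^{9/10}$ variables, and each variable is read at most four times. Constraints that read no variables are evaluated directly. Theorem A now applies, and fixing variables one at a time recovers a solution. ∎

### Proof of Proposition 1

Let $V$ be linearly ordered, and consider a list of nonempty subsets of $V$. The *scan with threshold $r$* visits the sets in nonincreasing order of their minima. If the current set $D$ has more than $r$ unowned elements, it is *selected*. It then becomes the owner of those elements, and each of them receives the value $\mathrm{lo}(v)=\min D$.

After the scan, call $v\in D$ *exceptional for $D$* if $\mathrm{lo}(v)$ is undefined or smaller than $\min D$.

**Lemma 2.** *At most $|V|/(r+1)$ sets are selected, $\mathrm{lo}(v)\le v$ whenever it is defined, and every listed set has at most $r$ exceptional elements. Ownership can be recovered in polynomial time from the unordered collection of selected sets and the number of elements each owns.*

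**Proof.** The first two claims are immediate. At the end of the turn of $D$, at most $r$ of its elements are unowned, and the others have $\mathrm{lo}(v)\ge\min D$. This proves the third.

To recover ownership, repeatedly find a remaining selected set whose number of unassigned elements equals its stated count. Assign those elements to it and remove the set. Inductively, the elements that this set truly owns are still unassigned, so the assignment is correct. A suitable set always exists: the remaining set that was scanned first qualifies. ∎

The scan also applies to a set $Q$ of forward arcs on an ordered set $W$. Use the sets

$$D_x=\{x\}\cup\{y:(x,y)\in Q\},\qquad x\in W,$$

whose minima are the vertices $x$. Let $Z$ be the set of $x$ for which $D_x$ is selected. Call $(x,y)\in Q$ exceptional if $y$ is exceptional for $D_x$. Let $\mathrm{hi}(x)$ be the least value of $\mathrm{lo}(y)$ over nonexceptional $y\in D_x$, if there is one. Let $Q'$ consist of the exceptional arcs and all pairs $(x,\mathrm{hi}(x))$ and $(\mathrm{lo}(y),y)$ that are defined and are not loops.

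**Lemma 3.** *We have $|Z|\le|W|/(r+1)$. The set $Q'$ has at most $(r+2)|W|$ arcs, all forward. Every nonexceptional arc $(x,y)\in Q$ satisfies*

$$x\le\mathrm{hi}(x)\le\mathrm{lo}(y)\le y,\qquad \mathrm{hi}(x),\mathrm{lo}(y)\in Z.\tag{1}$$

*In the undirected graph of $Q$, $\mathrm{lo}(y)$ is within distance one of $y$, and $\mathrm{hi}(x)$ is within distance two of $x$.*

**Proof.** The counts and inequalities follow from Lemma 2 and the definitions. For the distances, $y\in D_{\mathrm{lo}(y)}$, and $\mathrm{hi}(x)=\mathrm{lo}(y')$ for some $y'\in D_x$. ∎

**Lemma 4.** *Let $H$ be a graph with $z\ge1$ vertices and $e$ edges. For every linear order on its vertices, there is a set $F$ of $O(z)$ forward arcs that contains a directed path from the earlier to the later end of every edge. Given $H$, the set $F$ can be decoded from $O(z\log(2+e/z))$ bits.*

**Proof.** Orient $H$ forward and apply Lemma 3 with $r=1$. Put $Q'$ into $F$. Form a graph $H'$ on $Z$ by joining $\mathrm{hi}(x)$ and $\mathrm{lo}(y)$, when they differ, for every nonexceptional arc $(x,y)$. It has at most $z/2$ vertices and at most $e$ edges. Recurse on $H'$ until no edges remain. By (1) and induction, the required paths exist. The total number of arcs is at most $6z$.

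One level is described as follows. First give the out-degrees. They determine the orientation: repeatedly take a vertex of remaining out-degree zero, orient its remaining edges toward it, and delete it. Next give $Z$. For $x\in Z$ we have $\mathrm{lo}(x)=\mathrm{hi}(x)=x$, because $x$ is unowned when $D_x$ is scanned. Finally, give three sets of at most $z$ edges each:

- the exceptional arcs;
- the arcs $(\mathrm{lo}(y),y)$ with $y\notin Z$;
- for each $x\notin Z$ with $\mathrm{hi}(x)$ defined, one arc $(x,y)$ with $\mathrm{lo}(y)=\mathrm{hi}(x)$.

The last arc exists because a vertex $x\notin Z$ is itself exceptional for $D_x$. These data determine $Q'$ and $H'$. Level $i$ of the recursion takes $O(2^{-i}z(i+\log(2+e/z)))$ bits, and summing over $i$ gives the bound. ∎

**Proof of Proposition 1.** The decoder checks the size conditions and (i) directly, and rejects if they fail. It remains to construct advice for a given order.

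Run the scan and put $z=\lceil n/r\rceil$. The advice names the selected sets, their minima, and the number of elements each owns. This takes $O(z\log(2rw\Delta))$ bits and determines $\mathrm{lo}$, by Lemma 2.

Form a graph $H$ on the values of $\mathrm{lo}$. Join two distinct values $\mathrm{lo}(u)$ and $\mathrm{lo}(v)$ whenever $u$ and $v$ lie in a common listed set. This graph has at most $z$ vertices and at most $n\Delta w^2$ edges. Append the advice of Lemma 4, again $O(z\log(2rw\Delta))$ bits. Let $F$ consist of the resulting arcs and all nonloop arcs $(\mathrm{lo}(v),v)$.

If $|D|\le r$, put $D'=D$. Otherwise sort $D$ as $v_1,v_2,\ldots$ by the value of $\mathrm{lo}$, with undefined values first. The decoder can do this, because reachability in $F$ compares any two of the defined values. Put

$$D'=\{v_1,\ldots,v_r,\mathrm{lo}(v_{r+1})\}.$$

The exceptional elements form an initial segment of length at most $r$. Hence $\mathrm{lo}(v_{r+1})$ is defined and is at least $\min D$. For $i>r$, it reaches $\mathrm{lo}(v_i)$ and therefore $v_i$. This proves (i).

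Every member of $D'$ is at least $\min D$, and $\min D$ is reachable from $D'$ along forward arcs. Thus $\min D'=\min D$. ∎

### Proof of Proposition 2

**Lemma 5.** *Let $A$ be a set of forward arcs on an ordered set $V$, and let $q\ge2$ be an integer. There are a set $W\subseteq V$ with $|W|\le|V|(1+\ln q)/q$ and labels $\rho(v)\in W\cup\{\bot\}$ and $h(v)\in\{0,\ldots,q-1\}$ with two properties.*

*(i) If $\rho(v)\ne\bot$, then $A$ has a path of length less than $q$ from $\rho(v)$ to $v$.*

*(ii) Regard $\bot$ as earlier than every vertex. For each $(u,v)\in A$, either $\rho(u)<\rho(v)$, or $\rho(u)=\rho(v)$ and $h(u)<h(v)$.*

**Proof.** The *ancestors* of $v$ are the vertices that reach it, including $v$. Sample each vertex with probability $(\ln q)/q$. Then add every $v$ that has at least $q$ ancestors and whose $q$ latest ancestors were all missed. Each vertex is added with probability at most $1/q$, so some outcome $W$ has the stated size. Since $v$ is its own latest ancestor, $W$ meets the $q$ latest ancestors of every vertex that has that many.

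Let $\rho(v)$ be the latest ancestor of $v$ in $W$, or $\bot$ if there is none. Let $h(v)$ count the ancestors later than $\rho(v)$. Then $h(v)<q$. After its first vertex, a path from $\rho(v)$ to $v$ visits only ancestors counted by $h(v)$. This proves (i).

For $(u,v)\in A$, every ancestor of $u$ is an ancestor of $v$, so $\rho(u)\le\rho(v)$. If equality holds, then $h(v)$ counts everything that $h(u)$ counts, and also $v$. ∎

**Proof of Proposition 2.** The construction has a bounded number of rounds. Each round divides the number of vertices in use by almost $q$ and multiplies the number of bits needed to name a neighbor by $O(q)$. Lemma 3 ensures that the number of arcs falls with the number of vertices.

*Parameters.* Put $q=\lceil(\log n)^{\delta/3}\rceil$, $G_0=G$ and $\lambda_0=\lambda$. Choose $n_0=\Theta(n)$ so that $G$ has at most $n_0$ vertices and the arc sets in (ii) have at most $2rn_0$ arcs. Define

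$$n_{j+1}=\frac{4n_j\ln q}{q},\qquad \lambda_{j+1}=5q\lambda_j.$$

Let $t$ be the first index with $\lambda_t\ge(\log n)/q^2$. Then $1\le t\le\lceil3/\delta\rceil$ and $\lambda_t\le5(\log n)/q=o(\log n)$. For $j\le t$,

$$n_j\lambda_j=(20\ln q)^jn_0\lambda=O(qn\lambda),\qquad n_j\ge n/(\log n)^{O(1)}.\tag{2}$$

*Advice and graphs.* Suppose $G_j$ has maximum degree at most $2^{\lambda_j}$, where $j<t$. The advice for round $j$ names a set $Z_j$ of at most $n_{j+1}/r$ vertices. Let $H_j$ join members of $Z_j$ at distance at most $8q$ in $G_j$. The advice also describes a set $F_j$ of $O(|Z_j|)$ arcs on $Z_j$, by applying the decoder of Lemma 4 to $H_j$. Its total length is

$$O\big((n_{j+1}/r)(\log\log n+q\lambda_j)\big)=O(qn\lambda/r),$$

which is within the stated bound.

Let $F_j^*$ be the 1-split of $F_j$, including its path arcs. Obtain $G_{j+1}$ by joining all vertices at distance at most $4q$ in $G_j$, and then adding the vertices and underlying edges of $F_j^*$. Its degree is at most $2^{(4q+1)\lambda_j}+3\le2^{\lambda_{j+1}}$. Spread the new vertices evenly among the stations. All these graphs have $O(n)$ vertices, and they depend only on $G$ and the advice.

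*Arc records.* For each $j\le t$, one record type consists of the ordered adjacent pairs of $G_j$, with quota $2rn_j$. Each is attached to the homes of its ends. Write $A_j$ for the chosen set. The stations require $F_j^*\subseteq A_{j+1}$.

*Certificates.* For each $j<t$, another type, also with quota $2rn_j$, consists of tuples

$$(u,v;\ \rho_u,h_u;\ \rho_v,h_v;\ a,b).$$

Here $u$ and $v$ are adjacent in $G_j$, the numbers $h_u,h_v$ lie in $\{0,\ldots,q-1\}$, and $\rho_u,\rho_v$ are vertices or $\bot$. All vertex entries are within distance $5q$ of $u$ in $G_j$. A tuple is listed only if one of the following holds:

1. $\rho_u=\rho_v$ and $h_u<h_v$.
2. $\rho_u=\bot\ne\rho_v$.
3. $\rho_u$ and $\rho_v$ are distinct vertices, and either $a=b$ or $F_j$ has a path from $a$ to $b$.

Attach the tuple to the homes of $u,v,\rho_u,\rho_v$, ignoring $\bot$. The stations test three conditions:

- Every arc of $A_j$ has a chosen certificate. The home of its tail checks this.
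- All chosen round-$j$ certificates having a given vertex as $u$ or $v$ give it the same label $(\rho,h)$. The home of that vertex checks this.
- In case 3, each of $(\rho_u,a)$ and $(b,\rho_v)$ is a loop or belongs to $A_{j+1}$. The homes of $\rho_u$ and $\rho_v$ check this.

For the last level, the certificates are tuples $(u,v,s_u,s_v)$ with integer positions $1\le s_u<s_v\le|V(G_t)|$. Their quota is $2rn_t$, and they are attached to the homes of $u$ and $v$. The stations require a certificate for every arc of $A_t$ and a consistent position for each vertex.

*Size.* For $j<t$, each type has at most $n2^{O(q\lambda_j)}$ records. By (2), it contributes $O(rqn_j\lambda_j)$ to the size. The last level contributes $O(rn_t\log n)=O(rq^2n_t\lambda_t)$. The total is

$$O(rq^3n\lambda)=O(n\lambda(\log n)^{1/4+\delta}).$$

*Proof of (i).* The positions show that $A_t$ is acyclic. Suppose that $A_{j+1}$ is acyclic and that $A_j$ has a cycle. If $\rho$ is constant on the cycle, then $h$ strictly increases around it, which is impossible. So $\rho$ is not constant.

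No certified arc passes from a vertex label to $\bot$. Hence no label on the cycle is $\bot$. Every change of label is therefore in case 3 and gives a nonempty walk in $A_{j+1}$ from the old label to the new one. These walks join to form a closed walk, a contradiction. By induction, $A_0$ is acyclic.

*Proof of (ii).* Suppose that $A_j$ is acyclic, touches at most $n_j$ vertices, and has at most $2rn_j$ arcs. Order its vertices topologically and apply Lemma 5. Then $|W|\le n_{j+1}/2$. Define

$$Q=\{(\rho(u),\rho(v)):(u,v)\in A_j,\ \bot\ne\rho(u)\ne\rho(v)\}.$$

These arcs are forward, and their ends are within distance $2q$ in $G_j$. Apply Lemma 3 with threshold $r$ to obtain $Z_j$ and $Q'$. Take $F_j$ from Lemma 4 for the same order, and put

$$A_{j+1}=Q'\cup F_j^*.$$

The ends of each arc of $Q'$ are within distance $4q$, so they are adjacent in $G_{j+1}$. The set $A_{j+1}$ is acyclic because $Q'$ and $F_j$ are forward. The digraph $F_j^*$ has $O(|W|/r)$ vertices and arcs. Thus, for large $n$, $A_{j+1}$ touches at most $2|W|\le n_{j+1}$ vertices and has at most $(r+3)|W|\le2rn_{j+1}$ arcs.

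Give each $(u,v)\in A_j$ one certificate, using the labels of Lemma 5. In cases 1 and 2, take $a=b=u$. In case 3, if $(\rho(u),\rho(v))$ is exceptional, take $a=b=\rho(v)$. Otherwise take $a=\mathrm{hi}(\rho(u))$ and $b=\mathrm{lo}(\rho(v))$. Both are within distance $4q$ of $\rho(u)$, so they are equal or adjacent in $H_j$. By (1), $a\le b$, and so $F_j$ supplies the required path. Continue to level $t$, where a topological order supplies the positions.

It remains to check the station limits. For $j<t$, a vertex occurs in only $2^{O(q\lambda_j)}=n^{o(1)}$ listed records. At level $t$, it occurs in $O(2^{\lambda_t})=n^{o(1)}$ chosen records. Each station therefore sees at most $n^{4/5+o(1)}\le n^{0.85}$ chosen records. ∎

### Proof of Proposition 3

For an item $y$ carrying $(P,P')$, let $D_y$ be the set of aspects on which $P$ and $P'$ differ. There are $O(n2^\lambda)$ such sets. Apply Proposition 1 with threshold $\lceil\log^2n\rceil$, using $O(n/\log n)$ bits of advice. Apply it again to the resulting sets with threshold $r=\lceil(\log n)^{1/4}\rceil$, using $O(n\lambda/r)$ bits.

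Let $F$ be the union of the two arc sets, and let $D_y''$ be the final sets. Then $|D_y''|\le r+1$, and every member of $D_y$ is reachable in $F$ from $D_y''$.

A *link* is a triple $(y,a,b)$ with distinct $a,b\in D_y''$. Form a digraph on the aspects from $F$ and one arc $(a,b)$ for each link. It has $e\le n2^{O(\lambda)}$ arcs. Split it with $d=1+\lfloor e/n\rfloor$. The underlying graph has $O(n)$ vertices and degree $2^{O(\lambda)}$. Assign homes evenly and apply Proposition 2.

Add the items as a record type with quota $n$, and the links as a type with quota $rn$. Attach a link to the station of its item and to the home of the tail of its split arc. Keep the given station tests, and add three requirements:

- All path arcs of the split, and the images of all arcs of $F$, are chosen.
- The arc of every chosen link is chosen.
- For each chosen item $y$ carrying $(P,P')$, there is an aspect $a\in D_y''\cap(P\setminus P')$ such that every link $(y,a,b)$ is chosen.

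The new types add $O(rn\lambda)$ to the size. At most $n^{4/5+o(1)}$ of their records are attached to any station.

In a solution, the chosen arcs are acyclic. Take a topological order and restrict it to the aspects. For a chosen item $y$, its aspect $a$ reaches all of $D_y''$ and hence all of $D_y$. Thus $a=\min D_y$. Since $a\in P\setminus P'$, the comparison is satisfied.

Conversely, suppose that a selection and a suitable aspect order exist. Take the advice of Proposition 1(ii) for this order, and use $a=\min D_y=\min D_y''$ for each chosen item. The required arcs are forward and number $O(rn)$. Proposition 2(ii) extends them to a solution.

Trying all advice and applying Lemma 1 takes the stated time. The space is reused between trials. ∎

### Proof of Theorem 1

In each part, Proposition 3 is used with $\delta/2$ in place of $\delta$, which absorbs factors of $\log\log n$. An objective that is a sum of station costs is handled by enumerating the cost at each station and adding that value to its test. For polynomially bounded integer costs, this takes $O(g\log n)$ bits of advice.

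**Part (a).** Put $n=N+m$. Make one item for each comparison, and distribute the items evenly. Maximize the number chosen, using Proposition 3 with $\lambda=\log\log n$. The largest number of comparisons that one order satisfies is $m-k$, so the order returned is best.

**Part (b).** Try bounds $\kappa=0,1,\ldots$ on the number of violations, stopping at the first success. For a given $\kappa$, put $n=N+p+\kappa$. To describe the correct advice, suppose that $L$ violates at most $\kappa$ pairs. Order the *profiles* by $\succ_L$, best first.

For each profile $u$, fix a listing of $S_u=\{v:(u,v)\in X\}$. Let $k_u$ count the members of $S_u$ that precede $u$. These are the violated pairs, so $\sum_uk_u\le\kappa$.

*Step 1: shorten the lists.* Scan all intervals of all these lists with threshold $r_1=\lceil\log^2n\rceil$. The advice gives the selected intervals in scan order, together with their minima. It has $O(n/\log n)$ bits and determines both $\mathrm{lo}$ and the order of its values. Let $F_1$ contain the forward chain through these values and the nonloop arcs $(\mathrm{lo}(v),v)$.

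Let $R_u$ contain those $v\in S_u$ for which $\mathrm{lo}(v)$ is undefined or precedes $u$. Removing the $k_u$ violated members from the list leaves at most $k_u+1$ intervals, each with minimum later than $u$. A member of $R_u$ in such an interval is exceptional for it. Hence

$$|R_u|\le k_u+r_1(k_u+1),\qquad \sum_u|R_u|\le(r_1+1)n.$$

Put $w=r_1^2$. At most $2n/r_1$ profiles have $|R_u|>w$. The advice names these profiles and the sizes $|R_u|$, using $O(n/\log n)$ more bits.

Sort $S_u$ by $\mathrm{lo}$, with undefined values first. Then $R_u$ is an initial segment. Retain the first $\max(w,|R_u|)$ members, or the whole list if it is shorter. If $v$ is the first discarded member, then $u\le\mathrm{lo}(v)$. Add $(u,\mathrm{lo}(v))$ to $F_1$ unless it is a loop.

Now $F_1$ has $O(n)$ forward arcs, and every discarded member of $S_u$ is reachable from $u$ in $F_1$. Cut the retained lists into *chunks* of length at most $w$, using at most $3n$ chunks in total. The decoder checks these counts and the reachability, and rejects advice that fails.

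*Step 2: define the items.* Apply Proposition 1 to all intervals of all chunks, with threshold $r_2=\lceil(\log n)^{1/8}\rceil$. This takes $O(n\log\log n/r_2)$ bits and gives arcs $F_2$ and sets $I'$.

Each arc of $F_1\cup F_2$ is a mandatory item carrying that comparison of profiles. For each chunk of $S_u$, create an item carrying $(u,x)$ for every $x\ne u$ that lies in $I'$ for some interval $I$ of the chunk. Distribute the chunks and the mandatory items evenly among the stations. The *cost* of a chunk is the number of its members that are not reachable in $F_2$ from any of its chosen profiles $x$. Require total cost at most $\kappa$.

Lexicographic preference is transitive. Therefore, for any accepted advice, an order that satisfies the chosen items satisfies every discarded pair and every retained pair not counted in the cost. It violates at most $\kappa$ pairs.

Conversely, take the correct advice for $L$. In each chunk, choose all of $I'$ for every maximal interval $I$ of unviolated members. Since $\min I'=\min I>u$, the order $L$ satisfies these items, as well as the mandatory ones. The cost is at most $\kappa$. There are at most $3n+\kappa$ such intervals, so $O(nr_2)$ items are chosen.

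Apply Proposition 3 with size parameter $\Theta(nr_2)$ and $\lambda=O(\log\log n)$. Including the advice, the exponent is $O(n/(\log n)^{1/8-\delta})$. The search stops at $\kappa=k$, which proves (b).

**Part (c).** Again try $\kappa=0,1,\ldots$. If $\log(2+\kappa/n)$ exceeds $(\log n)^{1/4}$, switch to the polynomial-space $4^N$ algorithm, which is then within the claimed bound. Otherwise put

$$\beta=\lceil(1+\kappa/n)\log^2n\rceil=n^{o(1)}.$$

Suppose that $L$ violates at most $\kappa$ pairs. For $i\le K$, let $\pi(i)$ be the rank that $L$ gives to $i$ among the considered profiles. For $i>K$, let $\pi(i)$ be the number of considered profiles that $L$ places above $i$. The number of violations is

$$|\{(i,j):i<j\le K,\ \pi(i)>\pi(j)\}|+\sum_{i>K}(K-\pi(i)).\tag{3}$$

For $i\le K$, the displacement $|\pi(i)-i|$ is at most the number of inversions involving $i$. Thus $\sum_i|\pi(i)-\min(i,K)|\le2\kappa$. Call $i$ *far* if its term exceeds $\beta$. At most $2n/\log^2n$ profiles are far.

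*Advice.* Cut $1,\ldots,K$ into consecutive blocks of length at most $\lceil n^{4/5}\rceil$, with at most one block per station. The advice *pins* the following profiles by giving their values of $\pi$:

- all far profiles;
- all $i\le K$ for which $i$ and $\pi(i)$ lie in different blocks;
- the considered profiles that hold the last rank of a block, a rank of at least $K-\beta$, or the rank $\pi(j)$ of a far profile $j>K$.

A profile of the second kind is either far or within $\beta$ of a block boundary. So $O(n/\log^2n+\beta g)$ profiles are pinned, using $O(n/\log n)$ bits.

A pinned profile is *allowed* only its stated value. An unpinned $i\le K$ is allowed those ranks of its own block that are within $\beta$ of $i$ and are not held by a pinned considered profile. An unpinned $i>K$ is allowed the values from $\max(0,K-\beta)$ to $K$.

The decoder requires that the pinned considered profiles hold distinct ranks. These ranks must include the last rank of every block and every positive value allowed to an unconsidered profile. The correct advice passes this check and allows every value $\pi(i)$.

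*Items.* An item is a triple $(i,s,i')$, where $s$ is allowed for $i$. Put $s^-=s-1$ if $i\le K$, and $s^-=s$ otherwise. If $s^->0$, then $i'\ne i$ is a considered profile that is allowed the rank $s^-$, and the item carries $(i',i)$. If $s^-=0$, there is no $i'$ and no comparison.

Items with $i\le K$ belong to the station of the block containing $s$. Unconsidered profiles, with their items, are distributed evenly. Each rank is allowed to at most $2\beta+1$ considered profiles, so a station owns $O(n^{4/5}\beta^2)$ items.

*Tests.* For each rank $s$ of its block, a station requires exactly one chosen item $(i,s,i')$ with $i\le K$. These items must name distinct profiles $i$, and each $i'$ must be the holder of the preceding rank. At the start of a block, that holder is pinned. The station also requires exactly one item for each of its unconsidered profiles.

All ranks allowed to a considered profile lie in one block. The tests therefore define a permutation of the considered profiles, and the advice determines its inversions between blocks. The rest of (3) is a sum of station costs. Require the total to be at most $\kappa$.

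An aspect order that satisfies the chosen comparisons induces this permutation. It also places an unconsidered profile of value $s$ below the first $s$ considered profiles. Hence it violates at most $\kappa$ pairs. Conversely, the correct advice and the values $\pi(i)$ give a selection of $p$ items satisfied by $L$.

Proposition 3 applies with

$$\lambda=O(\log\beta)=O(\log(2+\kappa/n)+\log\log n),$$

and this gives (c). ∎

### Proofs of the Corollaries

**Corollary 1.** Case (i) follows from Theorem 1(b). Cases (ii) and (iii) follow from Theorem 1(c) with $\delta<1/20$, using $k\le m\le Kp$ for (iii). ∎

**Corollary 2.** Give the aspect in position $i$ the weight $2^{-i}$. A pair $(P,P')$ is violated exactly when the weighted sum of the difference of its two incidence vectors is negative. The possible sets of violated pairs are therefore cut out by homogeneous halfspaces in $\mathbb R^N$, and have VC dimension at most $N$.

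For a class of VC dimension at most $N$, a sample of $O(N/\varepsilon^2)$ independent draws estimates the probabilities of all its members within $\varepsilon/2$, with probability at least $2/3$ (Li, Long and Srinivasan 2001). Draw this many pairs uniformly from $X$ and apply Theorem 1(a) to the sample. Whenever the estimates hold, the order returned violates a fraction of $X$ that is at most $k/m+\varepsilon$. ∎
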